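# From Priors to Coin Flips: The Price of Injected Optimism in RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes-UCBVI (Tiapkin et al., 2022a) attains regret $\tilde O(\sqrt{H^3SAT})$ by placing optimistic pseudo-transitions at every state-action pair. Its count-free extension, Bayes-UCBDQN, instead injects a pseudo-transition with probability $\epsilon$ at each visited state. We determine the worst-case regret of this rule in tabular episodic MDPs with exact regression, and show that no choice of rate, quantile and ensemble size preserves the guarantee. With polynomially many bootstrap heads, the best regret is $\tilde\Theta(T^{1-1/H})$, the same as with one head. Exponentially large ensembles cross a phase transition, and the best regret over all ensemble sizes is $\tilde\Theta((H^5S^2AT^2)^{1/3})$. The obstruction is that all heads share one coin: if each head flips its own, a polynomial ensemble is minimax optimal up to logarithms.

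## 1 Introduction

A reinforcement learning agent must be drawn towards states about which it knows little. In an episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, count-based bonuses achieve this with regret $\tilde O(\sqrt{H^3SAT})$ over $T$ episodes (Azar et al., 2017). That rate is optimal (Domingues et al., 2021), but counts are unavailable in large state spaces.

Tiapkin et al. (2022a) obtain the same rate from a quantile of the Bayesian bootstrap, which can be computed by weighted regression. One tabular ingredient remains: every state-action pair starts with pseudo-transitions to a state of high value. Their deep RL algorithm, Bayes-UCBDQN (their Algorithm 3), replaces this prior with a coin flip. After each step, with probability $\epsilon$, it stores a pseudo-transition for a random action at the current state. They prove no regret bound for this rule, and their Atari experiments set $\epsilon=0$.

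We ask how far their guarantee extends to this rule. The answer depends on whether optimism can sustain itself. A pseudo-transition attracts visits to the next states, and those visits may create further pseudo-transitions. We locate the threshold at which this process takes off and find the regret on both sides of it.

Our contributions are the following.

- We show that the threshold is $\epsilon L\approx S$, where $e^{-L}$ is the tail mass of the quantile (Theorem 3.1).
- We determine the optimally tuned regret in all of $H,S,A,T$, up to one logarithm (Theorem 3.2), and its exponent for every ensemble size (Corollary 3.3).
- We show that independent coins across heads restore the bound of Bayes-UCBVI (Theorem 4.1).

| Pseudo-transitions | Heads | Regret |
|---|---|---|
| At every pair (Tiapkin et al., 2022a) | exact quantile | $\tilde O(\sqrt{H^3SAT})$ |
| Shared coin (this paper) | $1$ to $\exp(T^{1/H})$ | $\tilde\Theta(T^{1-1/H})$ |
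| Shared coin (this paper) | unrestricted | $\tilde\Theta((H^5S^2AT^2)^{1/3})$ |
| Independent coins (this paper) | polynomial | $\tilde O(\sqrt{H^3SAT})$ |

*Table 1: Tuned regret for large $T$. The second row treats $H,S,A$ as fixed.*

## 2 Setting

The MDP has unknown stage-dependent transitions $p_h$, known deterministic rewards $r_h(s,a)\in[0,1]$ and a fixed initial state $s_1$. We write $V_h^\pi$ and $V_h^\star$ for the value functions, and $pf$ for the mean of $f$ under $p$. An agent that follows policy $\pi^t$ in episode $t$ has regret
$$\mathfrak R^T=\sum_{t=1}^T\big(V_1^\star(s_1)-V_1^{\pi^t}(s_1)\big).$$

**Additional notation.** We assume $H\ge6$, $S\ge4$ and $A\ge2$, and set $\iota=\log(2HSAT)$ and $H_h=H-h+1$. The letters $c$ and $C$ denote small and large absolute constants, which may change between occurrences. We read $1/0$ as $\infty$.

## 3 Algorithm

We study Bayes-UCBDQN with a table in place of the network, no discounting, and regressions solved exactly before each episode. The pseudo-target is $y_h=2H_h$, the value of the pseudo-state in Bayes-UCBVI. The parameters are a rate $\epsilon\in[0,1]$, a number of heads $B$ and a rank $1\le j\le\lceil B/2\rceil$.

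Each stored transition carries $B$ independent $\mathrm{Exp}(1)$ weights, drawn once. An episode proceeds as follows.

1. Set $\bar V_{H+1}=0$ and work backwards in $h$. A real transition $(h,s,a,s')$ has target $r_h(s,a)+\bar V_{h+1}(s')$, and a pseudo-transition has target $y_h$.
   - Head $Q_h^b(s,a)$ is the mean of the targets stored at $(h,s,a)$ under their $b$-th weights. If nothing is stored, it equals $r_h(s,a)+v_{h+1}$.
   - The index $\bar Q_h(s,a)$ is the $j$-th largest head, and $\bar V_h(s)=\max_a\bar Q_h(s,a)$.
2. Act greedily with respect to $\bar Q$, breaking ties arbitrarily, and store the observed transitions.
3. At each visited $(h,s)$, with probability $\epsilon$, store a pseudo-transition for a uniformly random action.

The defaults $v_h\in[0,y_h]$ are fixed numbers. We take $v\equiv0$ unless stated otherwise. The choice $v=y$ is optimistic initialization.

The *level* of the quantile is
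$$L=\log(B/j).$$
Every quantile order $\kappa>1/2$ corresponds to an admissible rank, with $L\le\min\{\log B,\log\frac1{1-\kappa}\}$.

### 3.1 Analysis

Let $\mathcal R$ be the supremum of $\mathbb E\,\mathfrak R^T$ over MDPs of size $(H,S,A)$. The next three results are proved in Appendix E.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, with $P=(HSA\iota)^C$, the following hold for all $T,\epsilon,B,j$.*

*(i) If $\epsilon L\le cS$, then*
$$\tfrac1P\min\big\{T,\ \epsilon T+(CH^4A\epsilon)^{1-H}\big\}\le\mathcal R\le P\min\big\{T,\ \epsilon T+(CSA/\epsilon)^{H-1}\big\}.$$

*(ii) If $\epsilon L>cS$, then*
$$\mathcal R\ge\min\big\{T/P,\ c\big(\epsilon H^2T+\sqrt{H^3SATL}\big)\big\}.$$

*(iii) If $\epsilon L\ge CS\iota$, then*
$$\mathcal R\le C\big(\epsilon H^2T\iota+\sqrt{H^3SATL\iota}+H^3S^2AL\iota\big).$$

In case (i), the regret is at least $T^{1-1/H}/\mathrm{poly}(H,S,A,\iota)$. It is therefore linear, up to that polynomial factor, for $2^H$ episodes. Above the threshold, the horizon leaves the exponent.

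**Theorem 3.2.** *For $T\ge(HSA)^C$,*
$$c\,(H^5S^2AT^2)^{1/3}\le\inf_{\epsilon,B,j}\mathcal R\le C\iota\,(H^5S^2AT^2)^{1/3}.$$

**Corollary 3.3.** *Fix $H,S,A$ and $\alpha\ge0$. The infimum of $\mathcal R$ over all tunings with $\log B\le T^\alpha$ is $\tilde\Theta(T^{1-\gamma})$, where*
$$\gamma=\min\{1/3,\ \max\{1/H,\alpha\}\}.$$

**Optimistic initialization.** Our proofs cover every default $v$. For $v\not\equiv0$, the only change is that the threshold $cS$ in (i) and (ii) becomes $c$, so the lower bound in Theorem 3.2 loses a factor $S^{1/3}$. Corollary 3.3 is unchanged.

### 3.2 Proof sketch

**Step 1. Above the threshold.** A state needs about $1/\epsilon$ visits to receive a pseudo-transition. States that are still waiting account for at most about $S/\epsilon$ observations of any parent pair. At level $L$, one pseudo-transition acts like $L$ optimistic observations. If $L\gg S/\epsilon$, it compensates for all the waiting states, and optimism propagates.

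**Step 2. Below the threshold.** We build a corridor whose last action leads to about $S$ leaves. This action is abandoned after about $L$ plays, when most leaves still look poor. Each corridor stage then passes on only about an $\epsilon$ fraction of its visits. The leaves receive enough visits only after about $\epsilon^{1-H}$ episodes.

**Step 3. The cost of crossing.** Injection causes regret $\epsilon H^2T$, and a high quantile causes regret $\sqrt{H^3SATL}$. Minimizing their sum subject to $\epsilon L\gtrsim S$ gives Theorem 3.2.

## 4 Independent Coins

Modify the third step of the algorithm so that each head flips its own coin and draws its own action. The resulting pseudo-transition is used by that head alone. The randomness supplied to any single head has the same law as before, and no counts or initial pseudo-transitions are needed.

**Theorem 4.1.** *With independent coins, $\epsilon=1/T$, $j=1$ and $B=\lceil(2HSAT)^{C}\rceil$, every MDP satisfies*
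$$\mathbb E\,\mathfrak R^T=O\big(\sqrt{H^3SAT}\,\iota+H^3S^2A\iota^2\big).$$

The proof is in Appendix C.3.

### 4.1 Related work

Osband and Van Roy (2015) and Kveton et al. (2019) showed that bootstrapping can fail without artificial data. Existing guarantees for Dirichlet weights place a prior at every arm or pair (Riou and Honda, 2020; Tiapkin et al., 2022a,b; Belomestny et al., 2023). Kandemir and Çelikok (2026) give a different negative result, in which Bayes-UCBVI keeps its prior but its goal changes. Cassel and Rosenberg (2026) obtain minimax regret from another bonus-free ensemble. The role of Theorem 4.1 here is to isolate the cause of our lower bounds. We know of no earlier regret analysis of the injection rule.

Exponentially slow exploration is familiar for $\epsilon$-greedy (Osband et al., 2019; Dann et al., 2022). Those arguments do not apply directly, because pseudo-transitions propagate through Bellman backups and can produce deep exploration, as Theorem 3.1(iii) shows.

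Our proofs borrow several devices. The corridor with decreasing exit rewards follows Coquelin and Munos (2007), and the waiting state follows Domingues et al. (2021). The regret recursion follows Azar et al. (2017). Absorbing estimation error into a $1/n$ term is the quasi-optimism argument of Lee and Oh (2025).

## 5 Conclusion

Injection with a shared coin cannot reproduce the prior of Bayes-UCBVI. Its best exponent is $2/3$, and any exponent below $1-1/H$ requires $\exp(T^{\Omega(1)})$ heads.

**Open questions.** Our results concern a constant rate and the pseudo-target $2H_h$. Tuning a time-varying rate or the pseudo-target remains open. So do the logarithmic window around the threshold and the factor $S^{1/3}$ under optimistic initialization.

# Appendix

## A Notation

Let $\Lambda=L+\iota$. For a triple $(h,s,a)$ at the start of an episode, we write $r=r_h(s,a)$ and $p=p_h(\cdot\mid s,a)$, and use the following notation.

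| Symbol | Meaning |
|---|---|
| $N=N_h(s)$ | number of visits to $(h,s)$ |
| $n$, $n(s')$ | number of real transitions, in total and to $s'$ |
| $m$ | number of pseudo-transitions |
| $\Gamma^b$, $W^b$ | total real weight and total pseudo-weight of head $b$ |
| $u^b$ | $W^b/(W^b+\Gamma^b)$ |
| $w^b$ | law of the next state under the normalized real weights |

Whenever something is stored at the triple,
$$Q^b=u^by_h+(1-u^b)(r+w^b\bar V_{h+1}).\tag{1}$$
By induction, $0\le\bar V_h\le y_h$, and every real target is less than $y_h$.

We draw all randomness in advance. Each triple has an i.i.d. sequence of next states $X_i$ with weights $E_i^b$. Each $(h,s)$ has an i.i.d. sequence of coins, actions and pseudo-weights, with one entry per visit. For fixed $(n,N)$, the quantities in the table then do not depend on the agent's choices.

There are at most $e^{2\iota}$ tuples $(h,s,a,n,N)$. Hence a statement that fails with probability at most $e^{-3\iota}$ for each tuple holds throughout the run with probability at least $1-e^{-\iota}$. Note that $e^\iota\ge96$.

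Let $G_n$ be a sum of $n$ independent $\mathrm{Exp}(1)$ variables. Since $\mathbb Ee^{W^b/2}=(1+\epsilon/A)^N$, Chernoff's method gives
$$\mathbb P(G_n>2n+2x)\le e^{-x},\qquad \mathbb P(G_n<n/2)\le e^{-n/6},\qquad \mathbb P\big(W^b>\tfrac{2\epsilon N}A+2x\big)\le e^{-x}.\tag{2}$$

## B Deviation Inequalities

### B.1 Counting heads

**Lemma B.1.** *Consider one event for each head, and let $x\ge2$.*

*(a) If each has probability at most $e^{-L-x}$, then fewer than $j$ occur, except with probability $e^{-x}$.*

*(b) If each has probability at least $1-e^{-x}$, then at least $\lceil B/2\rceil\ge j$ occur, except with probability $2e^{-x}$.*

*(c) If at least $B/2$ of them are independent, each with probability at least $e^{x-L}$, then at least $j$ occur, except with probability $8e^{-x}$.*

*Proof.* Parts (a) and (b) are Markov's inequality. In (c), the number of independent events that occur has mean $\mu\ge je^x/2\ge2j$ and variance at most $\mu$. Chebyshev's inequality bounds the failure probability by $4/\mu$. ∎

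### B.2 Anti-concentration

**Lemma B.2.** *Let $\xi_1,\dots,\xi_n\in[-1,1]$, $\sigma^2=\sum_i\xi_i^2$ and $x\ge1$. Suppose that $\sum_i\xi_i\ge-\sigma\sqrt x-x$. Then independent $\mathrm{Exp}(1)$ variables $E_0,\dots,E_n$ satisfy*
$$\mathbb P\Big(E_0/4+\sum_iE_i\xi_i\ge0\Big)\ge e^{-16x}.$$

*Proof.* Set $\lambda=\sqrt x/\sigma$ if $\sigma^2\ge4x$, and $\lambda=0$ otherwise. Under $\mathbb P'$, let the $E_i$ be independent exponentials with means $1+\lambda\xi_i$. Then $Y=\sum_iE_i\xi_i$ has mean $\sum_i\xi_i+\lambda\sigma^2\ge-3x$.

A log-concave variable is at least its mean with probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.4). So $\mathbb P'(Y\ge-3x)\ge1/e$. Moreover,
$$\mathbb E(d\mathbb P'/d\mathbb P)^2=\prod_i(1-\lambda^2\xi_i^2)^{-1}\le e^{2x}.$$
Cauchy–Schwarz gives $\mathbb P(Y\ge-3x)\ge e^{-2-2x}$. Multiply by $\mathbb P(E_0\ge12x)=e^{-12x}$. ∎

### B.3 Concentration event

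**Lemma B.3.** *On an event $\mathcal G$ of probability at least $1-e^{-\iota}$, the following hold for all episodes and triples.*

*(a) If $n\ge1$, some head with $Q^b\ge\bar Q$ satisfies*
$$u^b\le C\frac{\epsilon N/A+\Lambda}{n},\qquad|(w^b-p)f|\le C\sqrt{\frac{\mathrm{Var}_p(f)\Lambda}n}+C\frac{\|f\|_\infty\Lambda}n,$$
*both for $f=V^\star_{h+1}$ and for every indicator $f$ of a single state.*

*(b) We have $\frac{\epsilon N}{2A}-C\iota\le m\le\frac{2\epsilon N}A+C\iota$. The sum of $m$ over actions is at least $\frac{\epsilon N}2-C\iota$.*

*(c) Let $k=\max\{m,L\}$. If $m\ge1$ and $k\ge C\iota$, some head with $Q^b\le\bar Q$ satisfies $u^b\ge\min\{\frac12,\frac k{10n}\}$ and, when $n\ge1$,*
$$(w^b-p)V_{h+1}^\star\ge-CH_h\sqrt{\iota/n},\qquad w^b(s')\le C\frac{n(s')+\iota}n\quad\text{for all }s'.$$

*Part (a) also holds with independent coins.*

*Proof.* We fix a tuple and conclude by the union bound of Appendix A.

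(a) The i.i.d. variables $E_i^b(f(X_i)-pf)$ are centered, with $q$-th absolute moment at most $q!\,\mathrm{Var}_p(f)\|f\|_\infty^{q-2}$. By Bernstein's inequality, their sum has absolute value at most $2\sqrt{n\mathrm{Var}_p(f)x}+\|f\|_\infty x$, except with probability $2e^{-x}$.

Take $x=L+6\iota$. If $n<6x$, the claims are trivial. Otherwise, (2) bounds $\Gamma^b$ from below and $W^b$ from above. Each head thus violates the claims with probability at most $e^{-L-5\iota}$. By Lemma B.1(a), one of the top $j$ heads satisfies them. This argument uses only the law of a single head.

(b) These are binomial Chernoff bounds.

(c) By the argument for (a) with $x=C\iota$, and by (2), a given head satisfies both displayed bounds and $\Gamma^b\le2n+C\iota$, except with probability $e^{-5\iota}$. The term in $\iota/n$ can be dropped from the first bound because $V^\star_{h+1}\in[0,H_h]$.

Condition on the coins and their actions. If $k=m$, add the requirement $W^b\ge m/2$ and apply Lemma B.1(b). If $k=L$, first use Lemma B.1(b) to find $B/2$ heads with the stated properties of the real weights. Their events $\{W^b\ge L/2\}$ are conditionally independent and have probability at least $e^{-L/2}$, so Lemma B.1(c) applies.

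In both cases, $j$ heads satisfy the displayed bounds and
$$u^b\ge\frac{k/2}{0.6k+2n}\ge\min\Big\{\frac12,\frac k{10n}\Big\}.$$
The smallest of them is at most $\bar Q$. ∎

For an action that leads deterministically to $s'$, call $\bar Q_h(s,a)-r-\bar V_{h+1}(s')$ its *excess*.

**Corollary B.4.** *On $\mathcal G$, for $\theta\in(0,1]$, at most $CH(\epsilon N+A\Lambda)/\theta$ of the first $N$ visits to $(h,s)$ play a deterministic action with excess at least $\theta$.*

*Proof.* By (1) and Lemma B.3(a), such an action has count at most $CH(\epsilon N/A+\Lambda)/\theta$. Sum over actions. ∎

## C Upper Bounds

### C.1 Optimism

**Lemma C.1.** *Let $\epsilon>0$. On $\mathcal G$, in every episode and for all $(h,s)$,*
$$V_h^\star(s)-\bar V_h(s)\le H_h\min\{1,\nu_h/N_h(s)\}+\zeta_h$$
*in each of the following cases:*

*(i) $\nu_h=(CSA/\epsilon)^{H-h}\iota$ and $\zeta_h=0$;*

*(ii) $\nu_h=C\iota/\epsilon$ and $\zeta_h=\epsilon H(H-h)$, provided $\epsilon L$ is a sufficiently large multiple of $S\iota$.*

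*Proof.* We use backward induction. At stage $H$, every head is at least the reward. For $h<H$, the claim is trivial if $N\le\nu_h$, so assume $N>\nu_h$.

Suppose first that a fixed optimal action has $m\ge1$ and $k\ge CS\nu_{h+1}$. Take the head from Lemma B.3(c). If $u^b\ge1/2$, then $\bar V_h(s)\ge H_h\ge V_h^\star(s)$. Otherwise, $u^b\ge k/(10n)$. Since $n(s')\le N_{h+1}(s')$ and $\nu_{h+1}\ge\iota$, the induction hypothesis gives
$$w^b(V_{h+1}^\star-\bar V_{h+1})\le\zeta_{h+1}+\frac{CH_hS\nu_{h+1}}n\le\zeta_{h+1}+\frac{H_hk}{20n}.$$
Also $y_h-r-w^bV_{h+1}^\star\ge H_h$. Substituting in (1) and maximizing over $n$,
$$V_h^\star(s)-\bar V_h(s)\le\zeta_{h+1}+H_h\Big(C\sqrt{\frac\iota n}-\frac k{20n}\Big)\le\zeta_{h+1}+\frac{CH_h\iota}k.\tag{3}$$

In case (i), Lemma B.3(b) gives $k\ge m\ge\epsilon N/(4A)\ge CS\nu_{h+1}$. The right side of (3) is then at most $H_h\nu_h/N$.

In case (ii), if the optimal action has $m\ge1$, then $k\ge L\ge CS\nu_{h+1}$. The right side of (3) is then at most $\zeta_{h+1}+\epsilon H$.

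If instead it has $m=0$, Lemma B.3(b) gives $\epsilon N/A\le C\iota$, so every action has $m\le C\iota$. The state holds at least $\epsilon N/4$ pseudo-transitions, so at least $\epsilon N/(C\iota)$ actions have $m\ge1$. One of these has $n\le C\iota/\epsilon\le L/5$. For that action, Lemma B.3(c) gives $u^b\ge1/2$, and hence $\bar V_h(s)\ge H_h$. ∎

### C.2 Regret decomposition

Write $d_h=(V_h^\star-\bar V_h)^+$, $n_+=\max\{n,1\}$ and $N_+=\max\{N,1\}$.

**Lemma C.2.** *Suppose that, with probability at least $1-2e^{-\iota}$, Lemma B.3(a) and the bound $d_h(s)\le\zeta+H\nu/N_+$ hold throughout the run. Then*
$$\mathbb E\,\mathfrak R^T\le C\big(\sqrt{H^3SAT\Lambda\iota}+H^3S^2A\Lambda\iota+\epsilon H^2T\iota+T\zeta+HS\nu\iota\big).$$

*Proof.* The exceptional event contributes at most $1$. Outside it, fix an episode with policy $\pi$ and set $D_h=\bar V_h-V_h^\pi$. At $(h,s,\pi_h(s))$, the head from Lemma B.3(a) gives
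$$\bar V_h(s)\le r+w^b\bar V_{h+1}+2Hu^b.$$
Let $f=\bar V_{h+1}-V_{h+1}^\star$, so that $|f|\le D_{h+1}+2d_{h+1}$. Summing the single-state bounds and using the AM–GM inequality,
$$|(w^b-p)f|\le\tfrac1Hp|f|+CH^2S\Lambda/n.$$
Therefore
$$D_h(s)\le(1+\tfrac1H)\,pD_{h+1}+\tfrac2Hpd_{h+1}+\beta_h,\qquad\beta_h=C\sqrt{\frac{\mathrm{Var}_p(V_{h+1}^\star)\Lambda}{n_+}}+C\frac{H^2S\Lambda+H\epsilon N/A}{n_+}.$$
This inequality is trivial when $n=0$. Unrolling it bounds the regret of the episode by
$$d_1(s_1)+e\,\mathbb E_\pi\sum_h\big(\beta_h+\tfrac2Hd_{h+1}(s_{h+1})\big).$$

Since $V_h^\star(s)\ge pV_{h+1}^\star$, telescoping gives
$$\mathbb E_\pi\sum_h\mathrm{Var}_p(V_{h+1}^\star)\le\mathbb E_\pi\sum_h\big(V_h^\star(s_h)^2-(pV_{h+1}^\star)^2\big)\le2HV_1^\star(s_1)\le2H^2.$$
Along every run, harmonic sums give
$$\sum_{t,h}\frac1{n_+}\le CHSA\iota,\qquad\sum_{t,h}\frac N{An_+}\le CHT\iota,\qquad\sum_t\frac1{N_+}\le CS\iota\ \text{ for each }h.$$
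Replace each $d_h$ by its assumed bound, sum over episodes, take expectations and apply Cauchy–Schwarz. ∎

### C.3 Proof of Theorem 4.1

Fix $(h,s)$, an optimal action and a count $n\ge0$. Set $\xi_i=(V_{h+1}^\star(X_i)-pV_{h+1}^\star)/H_h$. These variables are i.i.d., centered, and lie in an interval of length one. The empirical Bernstein inequality (Audibert et al., 2009, Theorem 1) gives
$$\sum_i\xi_i\ge-\Big(2z\sum_i\xi_i^2\Big)^{1/2}-3z$$
except with probability $3e^{-z}$. With $z=4\iota$, the hypothesis of Lemma B.2 holds for $x=12\iota$.

Condition on the $X_i$. Consider the event that head $b$ receives a pseudo-transition for this action at the first visit to $(h,s)$, with a weight $E_0^b$ such that $E_0^b+\sum_iE_i^b\xi_i\ge0$. These events are independent, and each has probability at least $(\epsilon/A)e^{-16x}\ge e^{4\iota-L}$. By Lemma B.1(c) and the union bound, such a head exists for all $(h,s,n)$, except with probability $e^{-\iota}$.

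Every stored next state has been visited, and $y_h-V_h^\star(s)\ge H_h$. Backward induction therefore gives $\bar V_h(s)\ge V_h^\star(s)$ at every visited $(h,s)$. Apply Lemma C.2 with $\zeta=0$, $\nu=1$ and $\Lambda=O(\iota)$. ∎

## D Lower Bounds

### D.1 Below the threshold

Let $J=S-1$ if $v\equiv0$, and $J=1$ otherwise.

**Lemma D.1.** *Let $K=CH^4A$. If $K\epsilon\le1/2$, $T\ge8A$ and $\Lambda\le c\min\{J/\epsilon,T\}$, then*
$$\mathcal R\ge c\min\{T,(K\epsilon)^{1-H}\}.$$

*Proof.* **Construction.** The agent starts in state $o$. State $z$ is absorbing and pays zero. Let $g=H-2$, and set
$$\rho_h=\tfrac14-\tfrac h{8H}\quad(h\le g),\qquad\rho_{H-1}=\tfrac1{16}.$$
Outside $z$, at a stage $h<H$, every action except action 1 is an *exit*: it pays $\rho_h$ and leads to $z$. Action 1 pays zero and moves as follows.

- For $h<g$, it leads to $o$.
- For $h=g$, it leads uniformly to one of $J$ states other than $z$, called *leaves*. We call this action the *gate* and write $n_g$ for its count.
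- For $h=H-1$, it leads to $o$ or $z$ with equal probability.

At stage $H$, state $o$ pays one and all other states pay zero. The optimal value is $1/2$, so each episode that does not play the gate has regret at least $1/4$.

With $c_1=10^{-5}$, define
$$n^\circ=\lfloor\min\{c_1J/\epsilon,\ T/4\}\rfloor,\qquad\tau=\min\{T,\lfloor n^\circ(K\epsilon)^{-g}\rfloor\}.$$
The assumptions give $n^\circ>A$, $\epsilon\le c_1$, $\Lambda\le c_1n^\circ$, $\tau\ge4n^\circ$ and $\tau\ge\frac12\min\{T,(K\epsilon)^{1-H}\}$. It suffices to show that $n_g\le2n^\circ$ after $\tau$ episodes, with probability at least $1/4$.

Write $Z_h=\bar V_h(z)$. The first visit to a state other than $z$ at a stage $h<H$ plays an exit, because nothing is stored there. Once a deterministic action has been played, all its heads are at least its real target. So after that first visit,
$$\text{some exit has index at least }\rho_h+Z_{h+1},\qquad Z_{h+1}\ge Z_{h+2}\ge\dots\ge Z_H.\tag{4}$$

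**The corridor.** Suppose an episode plays action 1 at stage $h<g$ and exits at stage $h'\le g$. Then $\bar V_h(o)$ equals $\rho_{h'}+Z_{h'+1}$ plus the excesses of the actions played at stages $h,\dots,h'$. By (4), one of these excesses is at least $1/(8H^2)$. Since $N_h(o)$ is nonincreasing in $h\le g$, Corollary B.4 gives, on $\mathcal G$,
$$N_{h+1}(o)\le n_g+K\big(\epsilon N_h(o)+\Lambda\big).$$
Thus, during the first $\tau$ episodes and while $n_g\le2n^\circ$,
$$N_g(o)\le N^\circ:=(K\epsilon)^{g-1}\tau+4n^\circ+2K\Lambda,\qquad\epsilon N^\circ\le3n^\circ/K+\Lambda.\tag{5}$$

**The leaves.** Let $n_\ell$ of the first $2n^\circ$ pre-drawn gate transitions lead to leaf $\ell$. Call $\ell$ *marked* if one of its first $n_\ell$ coins succeeds, and let $Y$ be the sum of $n_\ell$ over marked leaves. Then
$$\mathbb EY\le\epsilon\sum_\ell\mathbb En_\ell^2\le\epsilon\big(2n^\circ+4(n^\circ)^2/J\big)\le6c_1n^\circ.$$
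So $Y\le48c_1n^\circ$ with probability at least $7/8$. When $J=1$, we also require that the first pre-drawn transition of action 1 at the leaf lead to $z$. This has probability $1/2$.

While $n_g\le2n^\circ$, an unmarked leaf holds no pseudo-transition, so its tried exits have index exactly $\frac1{16}+Z_H$. If $v\equiv0$, action 1 is never played there, and this index is the value of the leaf once it has been visited. If $J=1$, action 1 is played at most once and then has index $Z_H$. In that case the value of the leaf exceeds $\frac1{16}+Z_H$ only when its greedy action is untried, and at most $A$ episodes reach it in that situation.

**The gate.** Let $x=L+2\iota$. By (2), each head has the following properties at the gate, except with probability $3e^{-x}$.

- The first $n^\circ$ real weights sum to at least $n^\circ/2$.
- The $Y$ transitions to marked leaves have total weight at most $2Y+2x$.
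- The pseudo-weight after $\lfloor N^\circ\rfloor$ visits is at most $2\epsilon N^\circ+2x$.

By Lemma B.1(a), fewer than $j$ heads fail, except with probability $3e^{-2\iota}$. Suppose $n^\circ\le n_g\le2n^\circ$. In each remaining head, by (5), the pseudo-transitions and the transitions to marked leaves carry a fraction of the weight at most
$$\frac{4Y+4\epsilon N^\circ+8x}{n^\circ}\le212c_1+\frac{12}K<\frac1{96}.$$
All targets are at most $y_g=6$. So, unless $J=1$ and the leaf's greedy action is untried, the index of the gate is less than
$$\tfrac1{16}+Z_H+\tfrac6{96}\le\rho_g+Z_{g+1},$$
and by (4) the gate is not played. Hence $n_g\le n^\circ+A<2n^\circ$ throughout the first $\tau$ episodes. The events used hold together with probability at least $\frac12-\frac18-e^{-\iota}-3e^{-2\iota}\ge\frac14$. ∎

### D.2 The cost of injection

**Lemma D.2.**

*(a) We have $\mathcal R\ge c\min\{T,1/\epsilon\}$.*

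*(b) If $\epsilon T\ge CA\iota$, then $\mathcal R\ge c\min\{T,\epsilon T+L\}$.*

*(c) If also $\epsilon+\Lambda/T\le c/H$, then $\mathcal R\ge c\min\{T,\epsilon H^2T\}$.*

*Proof.* (a) Let every episode reach a single leaf of Lemma D.1, with no earlier rewards. Set $\tau=\min\{T,\lceil1/(2\epsilon)\rceil\}$. With probability at least $1/4$, the leaf's first $\tau-1$ coins fail and the first transition of action 1 leads to $z$. Then action 1 is played at most once in $\tau$ episodes, and not in the first. At least $\tau/2$ episodes therefore lose $7/16$ each.

For (b) and (c), use one state, where action 1 pays one at every stage and the other actions pay zero. The regret is the number of plays of the other actions, and we may assume it is less than $T/4$. Then some episode $t>3T/4$ plays only action 1. At its start, action 1 has $n\ge T/4$ at every stage. On $\mathcal G$, every action has $m\ge\epsilon T/(8A)\ge C\iota$.

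(b) At stage $H$, let $\omega_a$ be the $j$-th largest ratio $W^b/\Gamma^b$ for action $a$. The indices are $2-1/(1+\omega_1)$ for action 1 and $2-2/(1+\omega_a)$ for $a\ne1$. So in episode $t$,
$$1+\omega_a\le2(1+\omega_1).$$
For fixed counts and $z>0$, Chernoff's method gives $\mathbb P(W^b>z\Gamma^b)\le e^T(1+z/2)^{-n}$. Given $m\ge1$, this probability is at least $\mathbb Ee^{-z\Gamma^b}=(1+z)^{-n}$. By Lemma B.1, (2) and the union bound, with probability at least $1/2$ the event $\mathcal G$ holds and, in any such episode,
$$1+\omega_1\le Ce^{4L/T},\qquad\omega_a\ge\frac m{4n+C\iota},\qquad1+\omega_a\ge e^{L/(2n)}\ \text{ if }L\ge8\iota,$$
where $m$ and $n$ refer to action $a$.

If $L\le T$, the first two bounds give $n\ge cm$ for each $a\ne1$, so the regret is at least $c\epsilon T$. If $L\ge8\iota$, the first and third give $n\ge c\min\{L,T\}$. Finally, $L<8\iota$ implies $L\le\epsilon T$. Together these cases prove (b).

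(c) In episode $t$, Lemma B.3(a) gives $u^b\le1/(4H)$ for action 1. Hence $\bar V_h\le\bar V_{h+1}+3/2$ at every stage. For $h\le H/2$, it follows that $y_h-\bar V_{h+1}\ge H/4+2$.

For $a\ne1$, the head from Lemma B.3(c) must satisfy $u^b(y_h-\bar V_{h+1})\le3/2$. Thus $u^b\le6/(H+8)<1/2$, which forces $n\ge mH/60$. Sum over these stages and actions. ∎

### D.3 The cost of a high quantile

Let $P_0$ be a sufficiently large absolute power of $HSA\iota$. Call a tuning *regular* if $P_0/T\le\epsilon\le1/P_0$ and $L\le T/P_0$.

**Lemma D.3.** *For a regular tuning with $L\ge C\iota$ and $\epsilon^2\le HSAL/T$,*
$$\mathcal R\ge c\sqrt{H^3SATL}.$$

*Proof.* **Construction.** Take an initial waiting state, absorbing states $z_0$ and $z_1$ with rewards $0$ and $1$, and $S-3$ other states. All other rewards are zero. A *context* is one of the other states at a stage $2\le h\le H/2$. There are $M=(S-3)(\lfloor H/2\rfloor-1)\asymp HS$ contexts.

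Regardless of its actions, each episode waits and then enters exactly one context, chosen uniformly. There, action 1 leads to $z_1$ with probability $1/2$, and every other action does so with probability $1/2-\Delta$. Otherwise the next state is $z_0$. For a small absolute constant $c_2$, set
$$n^*=\frac{c_2T}{MA},\qquad\Delta=\frac1{100}\sqrt{\frac L{n^*}}\le\frac14.$$
Each suboptimal play costs at least $H\Delta/2$, and $H\Delta T\asymp\sqrt{H^3SATL}$. It therefore suffices to prove that the expected number of suboptimal plays is at least $cT$.

**Values of the absorbing states.** For an episode that enters a context at stage $h$, write $Z^i=\bar V_{h+1}(z_i)$. Call the episode *inflated* if $Z^0>H/4$. With conditional probability at least $1/2$, an inflated episode moves to $z_0$, and it then plays some action with excess above $1/4$. By Corollary B.4, the number $F$ of inflated episodes satisfies
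$$\mathbb EF\le CH^2(\epsilon T+A\Lambda)+2Te^{-\iota}\le c_2T/8.$$

By Chernoff bounds, the following hold except with probability $e^{-\iota}$. Each context receives between $T/(4M)$ and $T/M$ visits in each half of the run, and leads to $z_1$ at least once in the first half. We work on this event and on $\mathcal G$. In the second half, every action at every context then has $m\ge1$, and $Z^1\ge H-h\ge H/2$. So in a non-inflated episode of the second half,
$$\frac{Q^b-Z^0}{Z^1-Z^0}=u^b\hat y+(1-u^b)w^b(z_1),\qquad\hat y=\frac{y_h-Z^0}{Z^1-Z^0}\in[1,8].\tag{6}$$
We compare indices on this scale.

**Suboptimal actions.** Fix $n\le n^*$ and set $\xi_i=\mathbf 1\{X_i=z_1\}-\frac12-\Delta$. Then $\sigma^2=\sum_i\xi_i^2\ge n/16$. By Hoeffding's inequality, except with probability $e^{-4\iota}$,
$$\sum_i\xi_i\ge-2\Delta n-\sqrt{2n\iota}\ge-\sqrt{nL}/25\ge-\sigma\sqrt{L/32}.$$
Given the $X_i$ and $m\ge1$, Lemma B.2 shows that each head independently satisfies $W^b/4+\sum_iE_i^b\xi_i\ge0$ with probability at least $e^{-L/2}$. For such a head, (6) is at least $1/2+\Delta$. By Lemma B.1(c) and the union bound, except with probability $e^{-\iota}$, every suboptimal action with $n\le n^*$ has rescaled index at least $1/2+\Delta$.

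**The optimal action.** If action 1 has $n\ge T/(8M)$, Lemma B.3(a) bounds its rescaled index by
$$\tfrac12+C\big(\sqrt{ML/T}+\epsilon\big)\le\tfrac12+C\sqrt{c_2}\,\Delta<\tfrac12+\Delta.$$
Here $C$ does not depend on $c_2$, so the last inequality holds for small $c_2$.

**Counting.** Fix a context. Either all its suboptimal actions are eventually played more than $n^*$ times, or action 1 is played in at most $T/(8M)+1$ of its non-inflated second-half visits. In both cases, its number of suboptimal plays is at least $(A-1)n^*$ minus its number of inflated visits.

Summing over contexts gives at least $c_2T/2-F$ suboptimal plays, on an event of probability at least $1/2$. Their expected number is thus at least $c_2T/8$. ∎

## E Proofs of the Main Results

**Proof of Theorem 3.1.** Part (iii) follows from Lemmas C.1(ii) and C.2, since $\Lambda\le2L$ and $S\nu_1\le CL$.

For the upper bound in (i), combine Lemmas C.1(i) and C.2 with the bounds $\Lambda\le CS\iota/\epsilon$, $\sqrt{T/\epsilon}\le\epsilon T+\epsilon^{-2}$ and $\mathcal R\le HT$.

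We turn to the lower bounds. If the tuning is not regular, Lemma D.2(a,b) gives $\mathcal R\ge cT/P_0\ge T/P$, which suffices. If it is regular, Lemma D.2(c) gives $\mathcal R\ge c\epsilon H^2T$, and there are two cases.

- If $\epsilon L\le cJ$, Lemma D.1 applies and proves (i).
- If $\epsilon L>cJ$, then $L\ge cP_0\ge C\iota$. When $\epsilon^2\le HSAL/T$, Lemma D.3 applies. Otherwise $\epsilon H^2T\ge\sqrt{H^3SATL}$. This proves (ii).

For $v\equiv0$ we have $J\asymp S$. For other defaults, $J=1$ gives the variant stated in Section 3.1. ∎

**Proof of Theorem 3.2.** Comparing $K\epsilon$ with $T^{-1/H}$ shows that
$$\epsilon T+(K\epsilon)^{1-H}\ge T^{1-1/H}/K.\tag{7}$$
In case (i), therefore, $\mathcal R\ge T^{5/6}/(PK)$. For $T\ge(HSA)^C$, both this and $T/P$ exceed the claimed lower bound. In case (ii), the AM–GM inequality gives
$$\epsilon H^2T+\sqrt{H^3SATL}\ge(\epsilon L\,H^5SAT^2)^{1/3}\ge c\,(H^5S^2AT^2)^{1/3}.\tag{8}$$
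For the upper bound, apply (iii) with $\epsilon=(S^2A/(HT))^{1/3}$, $j=1$ and $B=\lceil\exp(CS\iota/\epsilon)\rceil$. ∎

**Proof of Corollary 3.3.** In case (i), (7) gives $\mathcal R=\tilde\Omega(T^{1-1/H})$. In case (ii), we have $\epsilon\ge cT^{-\alpha}$, which together with (8) gives $\mathcal R=\tilde\Omega(T^{1-\min\{\alpha,1/3\}})$. Both bounds are $\tilde\Omega(T^{1-\gamma})$.

For the matching upper bound when $\alpha\le1/H$, use (i) with $B=1$ and $\epsilon=T^{-1/H}$. When $\alpha>1/H$, use (iii) with $j=1$, $B=\lfloor\exp(T^\gamma)\rfloor$ and $\epsilon=CS\iota/L$. ∎
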